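# When One Response Is Enough: The Pull Model Under a Shared Update Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pull model, a user replicates a request to several servers and keeps the freshest response it has waited for. When each server has a prescribed update rate, waiting for several responses can reduce the Age-of-Information (AoI). We ask whether this remains true when only the total update rate is prescribed. We assume Poisson updates, independent exponential response times with arbitrary rates, and waiting rules that may use the identities and arrival times of responses but not their timestamps. We prove that the benefit of waiting then disappears. The expected AoI is minimized by updating an explicit number of the fastest servers, at rates proportional to the square roots of their response rates, and accepting the first response. The periodic version of this scheme is optimal among all stationary update processes. It is within a factor 1.061 of every timestamp-reading scheme with independent update processes, and within a factor 1.216 of every clairvoyant scheme. For identical servers and Poisson updates, one first-response scheme maximizes all convex non-increasing utilities simultaneously among timestamp-blind schemes.

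## I. Introduction

Users of stock quotes, fare listings and sensor data care about how old the information is when they receive it. The Age-of-Information (AoI) [3] measures this as the time since the information was generated. Sang, Li and Ji [1] and Li et al. [2] introduced the *Pull* model for such services. A source updates $n$ servers, and a user sends a request to all of them and waits for $k$ responses. Since the quickest server may hold stale data, the best $k$ often exceeds one, and it grows like $\sqrt n$.

That analysis gives every server the same update rate. If the limit is the source's bandwidth or energy, however, the source can divide its updates as it pleases. The system then has two ways to deliver fresher data: the user can wait for more servers, or the source can concentrate on fewer. Both lengthen the wait. *If the division of updates and the waiting rule are optimized together, does the user still need a second response?*

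There are many schemes to compare. For example, the source could maintain a few frequently updated servers and many rarely updated ones, and the user could stop after one response of the first kind, several of the second, or a timeout. Servers may also differ in speed, a case that [2] identifies as difficult even for fixed update rates.

Our contributions are as follows. Response times are independent and exponential in each of them.

- For Poisson updates and servers of arbitrary speeds, we minimize the expected AoI over all divisions of the budget and all rules that do not use timestamps to decide when to stop. A first-response scheme is exactly optimal at every budget (Theorem 1).
- Among such rules, the periodic version of the scheme is optimal over all stationary update processes (Corollary 2). Reading timestamps improves on it by a factor of at most 1.061 if the update processes are independent. Coordinated updates and a clairvoyant user together improve on it by a factor of at most 1.216 (Theorem 2).
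- For identical servers, Poisson updates and timestamp-blind rules, the scheme of Theorem 1 maximizes every convex non-increasing utility, including the exponential utility of [2] (Theorem 3).

Section II reviews related work, and Section III describes the model. Sections IV and V treat AoI minimization and utility maximization. Section VI gives numerical values and examples showing the limits of the results, and Section VII concludes.

## II. Related Work

The closest work is [1], [2], which optimizes $k$ for identical servers with equal update rates. The AoI of replicated storage is studied in [4], [5]. Reads are instantaneous there, so the user faces no waiting decision. Li and Loguinov [6] compare refresh processes of a given rate and also consider redundant queries. In the Push model, Javani, Zorgui and Wang [7] divide a total arrival rate optimally between two heterogeneous servers. To our knowledge, the joint optimization of update rates and waiting rule has not been studied.

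Periodic refreshing [8] and square-root allocations [9] are classical, and the best first-response scheme is easy to compute. Our contribution is the matching lower bound for schemes that wait.

The nearest mathematical relative is the storage problem of Leong, Dimakis and Ho [10]. There a collector contacts nodes at exponential times until it holds a prescribed amount of coded data. Among symmetric allocations, a single contact is optimal at integer budgets, but several contacts can be better at fractional budgets. We show that the Pull model has no such exception.

We borrow two proof ideas. The kink in our potential function is modeled on Gomory's mixed-integer cut [11], and Theorem 2 uses a version of Weitzman's reservation value [12].

## III. System Model

A source has a total update rate $\Lambda>0$. It chooses a *split* $x=(x_1,\dots,x_n)$, with $x_i\ge0$ and $\sum_i x_i=1$, and updates server $i$ at rate $\lambda_i=\Lambda x_i$. Updates arrive instantly. Unless stated otherwise, they form independent stationary Poisson processes. We write $x(S)=\sum_{i\in S}x_i$.

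The user sends its request at time $0$, when server $i$ has AoI $A_i$ (infinite if $x_i=0$). The response carries the data held at time $0$ and arrives at time $R_i$. The $R_i$ are exponential with rates $\nu_1\ge\dots\ge\nu_n>0$, independent of each other and of the updates. Let $S_t=\{i:R_i\le t\}$ and $X_t=x(S_t)$. A user who stops at time $\tau$ obtains the AoI

$$\Delta=\tau+\min_{i\in S_\tau}A_i ,$$

where an empty minimum is infinite.

A *timestamp-blind rule* is a finite, possibly randomized, stopping time of $(S_t)$. This class covers the $(n,k)$ schemes of [2], timeouts and weighted quorums. Our lower bounds also cover rules that query only some servers, since extra responses cannot hurt. A *scheme* is a split together with a rule, which is timestamp-blind unless stated otherwise.

Given $(\tau,S_\tau)$, the minimum above is exponential with rate $\Lambda X_\tau$. Hence

$$\Lambda\,\mathbb E[\Delta]=\Lambda\,\mathbb E[\tau]+\mathbb E[1/X_\tau].\tag{1}$$

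We consider two questions.

*(Q1) Which scheme minimizes the expected AoI, and how many responses does it need?*

*(Q2) Does the answer change when the user maximizes a utility of the AoI?*

## IV. AoI Minimization

### A. Expected AoI of First-Response Schemes

Let $s_m=\sum_{i\le m}\sqrt{\nu_i}$ and $q_m=\sum_{i\le m}\nu_i$. The scheme $\mathcal F_m$ sets $x_i=\sqrt{\nu_i}/s_m$ for $i\le m$ and stops at the first response from these $m$ servers. The wait has mean $1/q_m$, and server $i$ responds first with probability $\nu_i/q_m$. Thus (1) equals

$$v_m(\Lambda)=\frac{\Lambda+s_m^2}{q_m}.$$

For $1\le p<n$, define

$$P_p=\frac{s_p}{\sqrt{\nu_{p+1}}},\qquad \Lambda_p=(2P_p+1)q_p-s_p^2,$$

and put $\Lambda_0=0$ and $\Lambda_n=\infty$. We have $q_{p+1}v_{p+1}=q_pv_p+\nu_{p+1}(2P_p+1)$. So $v_{p+1}\le v_p$ exactly when $\Lambda\ge\Lambda_p$, and both equal $2P_p+1$ at $\Lambda_p$. Since $P_p$ increases with $p$, so does $\Lambda_p$.

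Therefore $v_m$ is minimized by any index $m^*=m^*(\Lambda)$ with $\Lambda_{m^*-1}\le\Lambda\le\Lambda_{m^*}$. The resulting expected AoI is

$$V(\Lambda)=\min_{1\le m\le n}\frac1{q_m}\Big(1+\frac{s_m^2}{\Lambda}\Big).$$

### B. Optimal Replication Scheme

The following theorem answers (Q1).

**Theorem 1.** *Assume Poisson updates and exponential response times. Every split and every timestamp-blind rule satisfy $\mathbb E[\Delta]\ge V(\Lambda)$. Hence $\mathcal F_{m^*}$ is optimal.*

For identical servers of rate $\nu$, the inequality $\mathbb E[X_\tau]\le\nu\mathbb E[\tau]$ and Jensen's inequality give $\mathbb E[\Delta]\ge2/\sqrt{\Lambda\nu}$. This matches $V$ only when $\sqrt{\Lambda/\nu}$ is an integer at most $n$. The difficulty is to show that waiting cannot imitate a fractional number of servers. We use a counting lemma.

**Lemma 1.** *Let $p\ge1$ be an integer, $\rho>0$, and $y=x(S)$. Then*

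$$(p+1)\rho y+\sum_{i\notin S}\min\{\rho x_i,(1-\rho y)^+\}\ \ge\ \min\Big\{p+1,\ \sum_i\min\{\rho x_i,1\}\Big\}.$$

*Proof.* If $\rho y\ge1$, or if $\rho x_i\ge1-\rho y$ for at least $p+1$ indices outside $S$, the left side is at least $p+1$. Otherwise, start from $\sum_i\min\{\rho x_i,1\}$. Deleting the terms in $S$ loses at most $\rho y$. Lowering the cap to $1-\rho y$ then changes at most $p$ terms, each by at most $\rho y$. ∎

*Proof of Theorem 1.*

**Step 1: Reduction to $\Lambda=\Lambda_p$.** Fix a scheme with finite expected AoI. The right side of (1) is affine in $\Lambda$. Its value at zero is at least $1=v_1(0)$. Its slope is at least $\mathbb E[\min_iR_i]=1/q_n$, which is the slope of $v_n$. Since $\min_mv_m$ is piecewise affine, it suffices to prove the bound at each $\Lambda_p$ with $1\le p<n$.

Rescale time so that $\nu_{p+1}=1$. Put $P=s_p$, $M=P+1$ and $r_i=\max\{\sqrt{\nu_i},1\}$. Then

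$$\sum_i(r_i-1)=P-p,\qquad M\ge p+1\ge2.\tag{2}$$

We must show that (1) is at least $2P+1$.

**Step 2: A potential function adapted to the split.** Let $w(u)=\min\{(1-\frac1{Mu})^+,\frac1M\}$, with $w(0)=0$. This function is non-decreasing. Define

$$w_i=w(x_i/r_i),\qquad W=\sum_ir_iw_i,\qquad\rho=M(1+W).$$

Since $r_iw_i\le x_i$, we have $M\le\rho\le2M\le M^2$. Let

$$f(y)=\begin{cases}2M-M^2y-(1-\rho y)^+,&0\le y\le1/M,\\ 1/y,&y\ge1/M.\end{cases}$$

Then $f$ is continuous, non-increasing, and convex on $[1/\rho,\infty)$. Also $f(y)\le1/y$ and $f(0)=2P+1$. We will show that for every set $S$, with $y=x(S)$,

$$\sum_{i\notin S}\nu_i\,[f(y)-f(y+x_i)]\le\Lambda.\tag{3}$$

This makes $\Lambda t+f(X_t)$ a submartingale. Since $f$ is bounded, optional stopping then gives $\Lambda\mathbb E[\tau]+\mathbb E[1/X_\tau]\ge f(0)$, as required.

**Step 3: Two properties of $\rho$.** By (2) and $(p+1)w_i\le1$,

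$$(p+1)(1+W)\le(p+1)+\sum_i(r_i-1)+M\sum_iw_i .$$

Multiplying by $M$ gives the first property:

$$(p+1)\rho\le M^2\Big(1+\sum_iw_i\Big).\tag{4}$$

Next let $B_i(z)=((Mz-r_i)^+)^2/z$, with $B_i(0)=0$. This function is convex, and $B_i'(z)=(M^2-r_i^2/z^2)^+$ gives $B_i'(x_i)\ge M^2w_i$. The second property is

$$\sum_iB_i(x_i)+\sum_i\min\{\rho x_i,1\}\ge p+1.\tag{5}$$

To prove it, let $J=\{i:\rho x_i\ge1\}$ and $L=1-x(J)$. We may assume $|J|\le p$. Then (2) gives $\sum_{i\in J}r_i\le P$. Note that $J$ contains every $i$ with $w_i>0$.

For every $i$,

$$B_i(x_i)\ge Mx_i-r_i-Mw_i(r_i-Px_i).\tag{6}$$

This is clear if $Mx_i\le r_i$. Otherwise it becomes an identity when $w_i$ is replaced by $1-r_i/(Mx_i)$. That quantity exceeds $w_i$ only when $r_i-Px_i<0$, so (6) follows.

Let $Y$ equal $x_i/r_i$ with probability $r_i/P$ for $i\in J$, and zero with the remaining probability. The variables $w(Y)$ and $1-PY$ are oppositely ordered, so Chebyshev's sum inequality gives

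$$\sum_{i\in J}w_i(r_i-Px_i)=P\,\mathbb E[w(Y)(1-PY)]\le P\,\mathbb E[w(Y)]\,\mathbb E[1-PY]=WL.$$

Summing (6) over $J$, the left side of (5) is at least

$$M(1-L)-\sum_{i\in J}r_i-MWL+|J|+\rho L=M-\sum_{i\in J}(r_i-1)\ge p+1.$$

**Step 4: Proof of (3).** Let $c_i=(2M-1)(r_i^2-1)-2M(r_i-1)\ge0$. From $\Lambda=(2P+1)q_p-P^2$ we obtain

$$\Lambda=M^2-(p+1)+\sum_ic_i .$$

Define

$$T_i=M^2x_i+c_i-\mathbf 1_{\{i\notin S\}}\,r_i^2\,[f(y)-f(y+x_i)].$$

Since $\nu_i\le r_i^2$, it suffices to show that $\sum_iT_i\ge p+1$.

For $i\in S$ we have $T_i\ge M^2x_i$. Now let $i\notin S$, and suppose first that $y\le1/\rho$. With $z=y+x_i$,

$$T_i=(r_i^2-1)[f(0)-f(y)]+(1-\rho y)+\big[r_i^2f(z)+M^2z-2Mr_i\big].$$

The first term is non-negative. If $z\ge1/M$, the last bracket equals $(Mz-r_i)^2/z\ge B_i(z)$. If $z<1/M$, then $f(z)\ge M$ and $B_i(z)=0$, and the bracket equals

$$(r_i^2-1)f(z)-2M(r_i-1)-(1-\rho z)^+\ \ge\ -(1-\rho z)^+.$$

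In both cases $T_i\ge\min\{\rho x_i,1-\rho y\}+B_i(z)$.

If $y>1/\rho$, convexity of $f$ shows that $T_i$ is at least its value at $y=1/\rho$. Put $\bar y=\min\{y,1/\rho\}$. Using the convexity of $B_i$, we conclude that for every $i\notin S$,

$$T_i\ge\min\{\rho x_i,1-\rho\bar y\}+B_i(x_i)+M^2w_i\bar y\ge0.$$

If $y\ge1/M$, the members of $S$ alone contribute at least $M^2y\ge p+1$. If $y<1/M$, then $B_i(x_i)=w_i=0$ for $i\in S$, and (4) gives

$$\sum_iT_i\ge(p+1)\rho\bar y+\sum_{i\notin S}\min\{\rho x_i,1-\rho\bar y\}+\sum_iB_i(x_i).$$

When $\bar y=1/\rho$, the first term is $p+1$. When $\bar y=y$, Lemma 1 and (5) show that the right side is at least $p+1$. ∎

For identical servers, $\Lambda_p=p(p+1)\nu$, and we obtain a simple formula.

**Corollary 1.** *If all response rates in Theorem 1 equal $\nu$, the minimum expected AoI is $\frac1{m^*\nu}+\frac{m^*}{\Lambda}$, where*

$$m^*=\min\Big\{\Big\lceil\frac{\sqrt{1+4\Lambda/\nu}-1}2\Big\rceil,\ n\Big\}.$$

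*Remark.* With the equal split $\lambda=\Lambda/n$, some $k>1$ beats $k=1$ exactly when $\lambda<\nu(n-1)/2$ [2, Corollary 1]. In that range $\Lambda<\Lambda_{n-1}/2$. So whenever waiting helps there, the budget is spread over more servers than the optimal scheme uses.

### C. Extensions

*1) General update processes.* Suppose the source may use any jointly stationary update processes with rates $\Lambda x_i$, independent of the response times. The processes may depend on each other, as in a round-robin schedule.

**Corollary 2.** *With exponential response times, the minimum expected AoI over all such processes, splits and timestamp-blind rules is $V(2\Lambda)$. It is attained by $\mathcal F_{m^*(2\Lambda)}$ with periodic updates and uniformly random phases.*

*Proof.* Markov's inequality for the number of updates in $[-a,0]$ gives

$$\mathbb P(A_i\le a)\le\lambda_ia.\tag{7}$$

By the union bound, $\mathbb E[\min_{i\in S}A_i]\ge1/(2\Lambda x(S))$. The pair $(\tau,S_\tau)$ is independent of the ages, so Theorem 1 with budget $2\Lambda$ gives the lower bound. Periodic updates have $\mathbb E[A_i]=1/(2\lambda_i)$ and attain it. ∎

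*2) Rules that read timestamps.* The periodic first-response scheme remains nearly optimal against better informed users.

**Theorem 2.** *Assume exponential response times and stationary update processes of total rate $\Lambda$, split arbitrarily. Let $m=m^*(2\Lambda)$ and*

$$\gamma=\sqrt{1-\max\{2m-1,3\}^{-2}}.$$

*(i) If the update processes are independent, every stopping rule that also observes the timestamps of received responses satisfies*

$$\mathbb E[\Delta]\ge\gamma\,V(2\Lambda)\ge V(2\Lambda)/1.061.$$

*(ii) For arbitrarily dependent update processes, even a user who knows all $A_i$ and $R_i$ in advance has*

$$\mathbb E[\Delta]\ge e^{1/2-2/\pi}\,\gamma\,V(2\Lambda)\ge V(2\Lambda)/1.216.$$

The proof is in Appendix A. We do not claim that these constants are sharp.

*3) Other response time distributions.* For equal splits and fixed $k$, the conclusion extends to distributions with increasing failure rate. These include the uniform and Erlang distributions simulated in [2].

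**Corollary 3.** *Assume Poisson updates and i.i.d. response times with increasing failure rate. Suppose the budget is split equally among $N$ servers and the user waits for $k$ responses. Then for some $m\le N$, an equal split among $m$ servers with $k=1$ has no larger expected AoI.*

*Proof.* Let $k\ge2$, and let $\xi,\xi_1,\xi_2,\dots$ be independent unit exponentials. A response time has the law of $\chi(\xi)$, where the inverse cumulative hazard $\chi$ is concave and non-decreasing. Hence $g(c)=\mathbb E[\chi(c\xi)]$ is concave and non-decreasing too.

The $k$-th response time has the law of $\chi\big(\sum_{l\le k}\xi_l/(N+1-l)\big)$. By concavity its mean is at least $g(C)$, where $C=\sum_{l\le k}1/(N+1-l)$.

Let $j=\lfloor N/k\rfloor$, and let $K\in\{j,j+1\}$ be random with mean $N/k$. For unit-rate exponential servers and budget $j(j+1)$, both $\mathcal F_j$ and $\mathcal F_{j+1}$ are optimal by Theorem 1. Comparing their mixture with the $(N,k)$ scheme gives $\mathbb E[1/K]\le C$. Therefore

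$$\mathbb E\big[g(1/K)+K/\Lambda\big]\le g(C)+N/(k\Lambda),$$

and one of the two values of $K$ serves as $m$. ∎

## V. AoI-based Utility Maximization

We now turn to (Q2). For a fixed split, the best $k$ depends on the parameter $a$ of the utility $e^{-a\Delta}$ [2, Theorem 4]. For identical servers, optimizing the split removes this dependence.

**Theorem 3.** *Assume Poisson updates and exponential response times with a common rate. Let $\Delta^*$ be the AoI under $\mathcal F_{m^*}$, with $m^*$ as in Corollary 1. For every split, every timestamp-blind rule and every convex non-increasing function $U$,*

$$\mathbb E[U(\Delta)]\le\mathbb E[U(\Delta^*)].$$

The proof, given in Appendix B, uses a time-dependent version of the potential function.

*Remark.* One scheme thus maximizes the means of $e^{-a\Delta}$ and $1/(1+a\Delta)$ for all $a>0$, and minimizes those of $\sqrt\Delta$ and $\log(1+\Delta)$. The source needs to know only $\Lambda/\nu$ and $n$. The user has no parameter to learn.

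## VI. Numerical Results

### A. Comparison with the $(n,k)$ Scheme

The table evaluates the closed-form expected AoI in the three setups of [2], with $n=20$ and $\Lambda=20\lambda$.

| $(\lambda,\nu)$ | Best $(n,k)$ scheme | Optimal, Poisson updates | Optimal, periodic updates |
|---|---|---|---|
| $(1,200)$ | 0.0656 ($k=19$) | 0.0550 ($m=1$) | 0.0300 ($m=1$) |
| $(1,5)$ | 0.2239 ($k=8$) | 0.2000 ($m=2$) | 0.1417 ($m=3$) |
| $(100,2)$ | 0.0350 ($k=1$) | 0.0350 ($m=20$) | 0.0300 ($m=20$) |

In the second setup, one response from two servers is fresher on average than eight responses from twenty, at the same update cost.

### B. When Waiting Still Helps

*Convexity cannot be dropped from Theorem 3.* Take $n=5$, $\nu=1$, $\Lambda=4$ and the deadline utility $\mathbf 1_{\{\Delta\le d\}}$. A scheme that queries $j$ servers and accepts the first response has

$$\mathbb P(\Delta>d)\ge\max\{e^{-jd},\ e^{-4d/j}/j\}\ge e^{-2d}/5.$$

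Under the $(5,3)$ scheme, $\Delta$ is a sum of independent exponentials with rates $5,4,3$ and $12/5$. Its tail is $O(e^{-12d/5})$, so it is better for large $d$.

*Corollary 3 fails for general response times.* Let each response time be the square of a unit exponential, and let $\Lambda=16$. Accepting the first of $j$ responses gives an expected AoI of at least $2/j^2+j/16\ge3/8$. The $(8,2)$ scheme gives $\frac2{64}+\frac2{56}+\frac2{49}+\frac14<0.358$.

*The factor in Theorem 2(i) cannot be one.* Take $n=2$ and $\nu=\Lambda=1$, so that $V(2\Lambda)=3/2$. Use independent periodic updates with split $(1-\varepsilon,\varepsilon)$, where $0<\varepsilon<1/9$. Wait for server 1, unless server 2 responds first and $A_2<3/2$. Since $\mathbb E[(3/2-A_2)^+]=9\varepsilon/8$, the expected AoI is at most

$$1+\frac1{2(1-\varepsilon)}-\frac{9\varepsilon}{16}<\frac32 .$$

## VII. Conclusion

We optimized update rates and waiting rules jointly under the Pull model. With exponential response times and timestamp-blind rules, a source that can divide its budget freely minimizes the expected AoI without making the user wait for a second response. Waiting can still help when the split is constrained, response times are heavy-tailed, deadlines matter, or timestamps are read. The exact optimum for timestamp-reading rules remains open, as does utility maximization with heterogeneous servers.

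## Appendix

### A. Proof of Theorem 2

Define

$$\Gamma_i(t)=\int_0^t\min\{\lambda_ia,1\}\,da,\qquad\Gamma=\sum_i\nu_i\Gamma_i,$$

and let $d$ solve $\Gamma(d)=1$. By (7), $\mathbb E[(t-A_i)^+]\le\Gamma_i(t)$.

**Lower bounds in terms of $d$.** In case (i), the ages of servers that have not responded are independent of the observed history. Hence $\sum_{i\in S_t}(d-A_i)^+-t$ is a supermartingale. This gives $\mathbb E[\tau]\ge\mathbb E[d-\min_{i\in S_\tau}A_i]$, so $\mathbb E[\Delta]\ge d$.

In case (ii), $\Delta\ge\min_i(R_i+A_i)$. Conditioning on the ages and applying Jensen's inequality gives

$$\mathbb P(\Delta>t)\ge\mathbb E\big[e^{-\sum_i\nu_i(t-A_i)^+}\big]\ge e^{-\Gamma(t)}.$$

The function $\Gamma(t)/t=\int_0^1\Gamma'(ut)\,du$ is concave. Let $Z$ have density $e^{-\pi z^2/4}$ on $(0,\infty)$, so that $\mathbb E[Z]=\mathbb E[Z^2]=2/\pi$. The size-biased law of $Z$ has mean one, and Jensen's inequality under that law gives $\mathbb E[\Gamma(Zd)]\le(2/\pi)\Gamma(d)=2/\pi$. Therefore

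$$\mathbb E[\Delta]\ge\int_0^\infty e^{-\Gamma(t)}dt=d\;\mathbb E\big[e^{\pi Z^2/4-\Gamma(Zd)}\big]\ge e^{1/2-2/\pi}\,d.$$

**Reduction to $2\Lambda=\Lambda_p$.** Fix the joint law of the normalized ages $2\Lambda A_i$, the response times and $\tau$, and let $\Lambda$ vary. This preserves (7) and the hypotheses of each case. The quantity $2\Lambda\mathbb E[\Delta]$, if finite, is affine in $2\Lambda$, with intercept at least $1$ and slope at least $1/q_n$. As in Step 1, it suffices to treat $2\Lambda=\Lambda_p$ for $p\in\{m-1,m\}$ with $1\le p<n$.

**Comparison of $d$ with $V$.** Use the normalization and notation of Step 1, and put $v=2\Lambda d$. Then $2\Lambda\Gamma_i(d)$ equals $x_iv^2/4$ if $x_i\le2/v$, and $v-1/x_i$ otherwise. In both cases

$$2\Lambda r_i^2\,\Gamma_i(d)\le x_iv^2/4+v(r_i^2-r_i).$$

The first case uses $(r_i^2-1)/2\le r_i^2-r_i$, and the second uses the AM–GM inequality. Summing over $i$ yields

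$$P(P+1)+(2P+1)(q_p-P)=2\Lambda\le v^2/4+v(q_p-P).$$

Since $q_p\ge P$, this forces $v\ge2\sqrt{P(P+1)}$. Finally, $P\ge p\ge\max\{m-1,1\}$, so $v\ge\gamma(2P+1)$. This says that $d\ge\gamma V(2\Lambda)$. ∎

### B. Proof of Theorem 3

**Reduction.** On $(0,\infty)$, $U$ is the decreasing limit of $U(\min\{t,T\})$ as $T\to\infty$. Each of these is a constant plus a non-negative mixture of functions $(d-t)^+$. By uniform approximation of the latter, we may assume that $\varphi=-U$ is smooth, concave, non-decreasing, and zero for large $t$.

Take $\nu=1$ and $m=m^*$. Let $\alpha\le\beta$ be the numbers $1/m$ and $m/\Lambda$. Then $\alpha\beta=1/\Lambda$, and $\Delta^*$ has the law of $\alpha\xi_1+\beta\xi_2$ for independent unit exponentials $\xi_1,\xi_2$. Define $F(t)=\mathbb E[\varphi(t+\Delta^*)]$, $h=F'$, and

$$\psi(t,y)=\varphi(t)+\int_0^\infty e^{-\Lambda yz}\varphi'(t+z)\,dz,\qquad G(t,y)=\Lambda\int_0^\infty e^{-\Lambda yz}h(t+z)\,dz.$$

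Since $\psi(t,y)=\mathbb E[\varphi(t+\xi_2/(\Lambda y))]$, we have $\mathbb E[\varphi(\Delta)]=\mathbb E[\psi(\tau,X_\tau)]$.

The function $h$ is non-negative and non-increasing. Hence $G$ and $-\partial_tG$ are non-negative and non-increasing in $y$, while $yG=\mathbb E[h(t+\xi_2/(\Lambda y))]$ is non-decreasing in $y$.

Substituting $\varphi=F-(\alpha+\beta)h+\alpha\beta h'$ into $\psi$ and integrating by parts gives

$$D(t,y):=\psi(t,y)-F(t)+yh(t)=(y-\alpha)(y-\beta)\,G(t,y).$$

The first expression shows that $D$ is convex in $y$. For $y\ge\alpha$ we have $1/(\Lambda y)\le\beta$, so

$$\partial_tD-yh'=\mathbb E[\varphi'(t+\xi_2/(\Lambda y))]-\mathbb E[\varphi'(t+\Delta^*)]\ge0.\tag{8}$$

Write $y=x(S)$. It suffices to find a bounded function $\Phi(t,S)\le D(t,y)$, Lipschitz in $t$, with $\Phi(0,\emptyset)=0$ and, for almost every $t$,

$$\partial_t\Phi+y(h-h')+\sum_{i\notin S}\big[\Phi(t,S\cup\{i\})-\Phi(t,S)\big]\ge0.\tag{9}$$

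Indeed, the left side of (9) is the drift of $F(t)-X_th(t)+\Phi(t,S_t)$. This process is then a bounded submartingale that starts at $F(0)$ and stays below $\psi(t,X_t)$. Optional stopping gives $\mathbb E[\varphi(\Delta)]\ge F(0)$.

**Extreme budgets.** If $\Lambda<1$, then $\alpha=1$, so $D\ge0$ for $y\le1$ and $\Phi=0$ works.

If $\Lambda>n(n+1)$, then $\beta=1/n$. Put $\Phi(t,\emptyset)=0$. For $S\ne\emptyset$, let $\Phi$ be the tangent $(\beta-\alpha)G(t,\beta)(y-\beta)$ when $y\le\beta$, and $D$ otherwise. Then $\Phi\le D$, and $\partial_t\Phi\ge yh'$ by $\partial_tG\le0$ and (8). Jumps from nonempty sets are non-negative. Those from $\emptyset$ sum to at least $(\beta-\alpha)G(t,\beta)\sum_i(x_i-\beta)=0$. Thus (9) holds.

**The remaining budgets.** Now $\Lambda\ge1$ and $m(m-1)\le\Lambda\le m(m+1)$. Take $p=m$ if $\Lambda\ge m^2$, and $p=m-1$ otherwise. Then $p\ge1$ and

$$\frac1{p+1}\le\alpha\le\beta\le\frac1p.\tag{10}$$

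Let $\hat y$ be the point of $[\alpha,\beta]$ nearest to $y$. Suppressing $t$, define

$$\kappa=(\beta-\alpha)G(\alpha),\qquad\omega(y)=(\hat y-\alpha)G(\hat y),\qquad\sigma=\frac1p\sum_i\omega(x_i).$$

The function $\omega=(1-\alpha/\hat y)\,\hat yG(\hat y)$ is non-decreasing in $y$. At most $p$ of the $x_i$ exceed $\alpha$. The monotonicity of $G$ and $-\partial_tG$ therefore gives $0\le\sigma\le\kappa$ and $\partial_t\kappa\le\partial_t\sigma\le0$. Set

$$\Phi(y)=\begin{cases}\min\{\sigma y,\ \kappa(\alpha-y)\},&y\le\alpha,\\ D(y),&y\ge\alpha.\end{cases}$$

Since $\kappa(\alpha-y)$ is the tangent to $D$ at $\alpha$, we have $\Phi\le D$.

**Time derivatives.** We claim that $\partial_t\Phi\ge y(\partial_t\kappa+h')$. For $y\ge\alpha$ this follows from (8). The branch $\sigma y$ satisfies it because $\partial_t\sigma\ge\partial_t\kappa$. The branch $\kappa(\alpha-y)$ is needed only for $y\ge\alpha/2$, where $\alpha-y\le y$. This proves the claim.

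Integration by parts gives $h=\alpha G(\alpha)-\alpha\beta\,\partial_tG(\alpha)$. By (10), $\alpha\ge p(\beta-\alpha)$ and $\alpha\beta\ge\beta-\alpha$. Hence $h\ge p\kappa-\partial_t\kappa$. So (9) follows once we show, at each fixed $t$, that

$$Q:=p\kappa y+\sum_{i\notin S}[\Phi(y+x_i)-\Phi(y)]\ge0.$$

**Jumps.** Let $H(y)=D(y)+\kappa(y-\alpha)$ for $y\ge\alpha$, and $H(y)=0$ otherwise. This function is convex and non-decreasing. If $\kappa=0$, then $\Phi=H$ and $Q\ge0$. Otherwise put $\rho=(\kappa+\sigma)/(\kappa\alpha)$, so that

$$\Phi(y)=-\kappa y+H(y)+\kappa\alpha\min\{\rho y,1\}.$$

It follows that

$$Q=(p+1)\kappa y-\kappa+\sum_{i\notin S}\Big[H(y+x_i)-H(y)+\kappa\alpha\min\{\rho x_i,(1-\rho y)^+\}\Big].$$

By (10), this is non-negative when $y\ge\alpha$.

Let $y<\alpha$. For $z\in[\alpha,\beta]$,

$$H'(z)=(2z-\alpha-\beta)G(z)+(z-\alpha)(z-\beta)\,\partial_zG(z)+(\beta-\alpha)G(\alpha)\ge2\omega(z),$$

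because the middle term is non-negative and $G(\alpha)\ge G(z)$. By convexity, $H'\ge2\omega$ for all $z\ge0$. Every server with $x_i>\alpha$ lies outside $S$, and $2p\ge p+1$. Therefore

$$\sum_{i\notin S}[H(y+x_i)-H(y)]\ge\sum_iH(x_i)+(p+1)\sigma y.$$

Since $\kappa+\sigma=\kappa\alpha\rho$, Lemma 1 now gives

$$Q\ge-\kappa+\sum_iH(x_i)+\kappa\alpha\min\Big\{p+1,\ \sum_i\min\{\rho x_i,1\}\Big\}.$$

If the minimum is $p+1$, then $Q\ge0$ by (10). Otherwise the right side equals $\sum_i\Phi(x_i)$, and $J=\{i:\rho x_i\ge1\}$ has at most $p$ members. Outside $J$ we have $\Phi(x_i)=\sigma x_i$ and $\omega(x_i)=0$.

For all $z\ge0$ we have $\Phi(z)\ge\omega(z)(z-\beta)\ge\omega(z)(z-1/p)$. For $z>\beta$, the first inequality uses the monotonicity of $(z-\alpha)G(z)$. Pad the list $(x_i)_{i\in J}$ with zeros to length $p$. Chebyshev's sum inequality gives

$$\sum_{i\in J}\Phi(x_i)\ge\frac1p\Big(\sum_{i\in J}\omega(x_i)\Big)\big(x(J)-1\big)=-\sigma\big(1-x(J)\big).$$

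The servers outside $J$ contribute exactly $\sigma(1-x(J))$. Hence $Q\ge0$, which proves (9). ∎
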